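\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Rigidity of Stable State-Dependent Sweeping Processes]{Structural Stability of State-Dependent Sweeping Processes: Rigidity, Hidden Potentials, and Robust Optimal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

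\begin{abstract}
We determine which state-dependent sweeping processes remain stable when the moving set is slightly perturbed in the Hausdorff distance. The state space has dimension at least three, and the convex body $C(u)$ depends on the state in a merely Lipschitz way, with constant less than one. There are four results. First, uniqueness for all perturbed processes, Painlev\'e--Kuratowski continuity of the solution map, and continuity of the value functions each force the existence of a hidden uniformly convex potential. Second, if the diameters of the sets are bounded, such a potential exists exactly when $C(u)=C_0+\nabla\phi(u)$: the state may only translate the set, and only by a gradient field. Third, the solutions are uniformly Lipschitz in the initial state if and only if the potential has a locally Lipschitz Hessian. This is a converse to the uniqueness theorem of Mielke and Theil. Fourth, in that case we obtain Hausdorff--H\"older estimates for coupled evolution inclusions and for their min--max and Hurwicz optimal values.
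\end{abstract}

\maketitle

\section{Introduction}\label{s1}

We classify the state dependences for which a sweeping process admits a sensitivity theory. Let $I:=[0,b]$, and let $C(u)\subset\R^d$ be a convex body depending on the state $u\in\R^d$, with support function $\sigma(u,\cdot)$. Loads and modeling errors displace its supporting hyperplanes by amounts $k(t,p)$ that do not depend on the state. With $\Sp$ the unit sphere, the resulting set is
\begin{equation}\label{eCk}
C_k(t,u):=\{v\in\R^d\mid \ip pv\le\sigma(u,p)+k(t,p)\text{ for all }p\in\Sp\}.
\end{equation}
The choice $k(t,p)=\ip p{a(t)}$ gives the translate $C(u)+a(t)$. We allow functions $k$ within a fixed, arbitrarily small distance $\eps$ of this form. The basic model is the following.

\begin{problem}\label{p1}
Given $k$, $g\in L^\infty(I,\R^d)$, and $u_0\in C_k(0,u_0)$, find an absolutely continuous $u:I\to\R^d$ with $u(t)\in C_k(t,u(t))$ for all $t$ and
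\[
\dot u(t)\in-N_{C_k(t,u(t))}(u(t))+g(t)\quad\text{a.e.},\qquad u(0)=u_0.
\]
\end{problem}

It is the nonsmooth component of a controlled system of the type studied by Du, Mordukhovich, and Zeng \cite{DMZ}. Let $E$ and $Y$ be separable Hilbert spaces.

\begin{problem}\label{p2}
Given $k$, $x_0\in E$, $u_0\in C_k(0,u_0)$, and $w\in L^1(I,Y)$, find $(x,u)$ such that
\[
\left\{\begin{aligned}
\dot x(t)&\in Ax(t)+F(t,x(t),u(t))+\mathcal Bw(t),&x(0)&=x_0,\\
\dot u(t)&\in-N_{C_k(t,u(t))}(u(t))+G(t,x(t),u(t)),&u(0)&=u_0,
\end{aligned}\right.
\]
where the first inclusion is understood in the mild sense and the second as in Problem~\ref{p1}.
\end{problem}

In \cite{DMZ}, continuity of the solution map and of the value function rests on two structural hypotheses on the state-dependent operator. One is Lipschitz dependence on the state with constant $\lambda<1$. The other is a hypomonotonicity inequality, which is restrictive: Example~\ref{ex1} shows that it fails for the ball-constrained benchmark of that paper. We ask what is really needed in its place.

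The answer is rigid. Let $d\ge3$, and suppose that the sets have bounded diameters. Then the value functions can depend continuously on $(k,u_0)$ only if
\begin{equation}\label{eGrad}
C(u)=C_0+\nabla\phi(u)
\end{equation}
for a fixed convex body $C_0$ and a scalar function $\phi$. Every other state dependence loses uniqueness under arbitrarily small perturbations of the set, however smooth it is and however small $\lambda$ is. Moreover, uniform Lipschitz dependence on the initial state holds if and only if \eqref{eGrad} holds with $\phi\in C^{2,1}_{\rm loc}$.

\subsection{Motivating Problem Classes}

\subsubsection{Robust control under shape uncertainty}
The min--max and Hurwicz problems of \cite{DMZ} optimize over a family of operators that are close in Vladimirov's pseudo-distance. For normal cones this is the Hausdorff distance of the sets \cite{Vl}. An uncertainty set defined by a tolerance therefore contains nonsmooth shapes, such as those with small flat facets, even if the nominal shape is smooth.

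\subsubsection{Rate-independent systems}
For $k(t,p)=\ip p{a(t)}$ and $g=0$, Problem~\ref{p1} is a rate-independent system with state-dependent dissipation $\sigma(u,-\dot u)$. Under \eqref{eGrad} it can be rewritten with the energy $\frac12|u|^2-\phi(u)-\ip{a(t)}u$ and a state-independent dissipation. In these terms, our results say that a state dependence of the dissipation can be structurally stable only if it can be moved into an energy.

\subsection{Related Work and Gaps}

Kunze and Monteiro Marques \cite{KM} proved existence for $\lambda<1$. Apart from hypomonotonicity, used by Le \cite{Le} and in \cite{DMZ}, there are two main routes to uniqueness.

\smallskip\noindent\textit{Smooth constraints.}
Brokate, Krej\v c\'\i, and Schnabel \cite{BKS} assume that the squared Minkowski functional has a Lipschitz gradient, and they give an example of nonuniqueness when this is slightly violated; see also Mielke and Rossi \cite{MR}. Such smoothness does not survive small Hausdorff perturbations.

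\smallskip\noindent\textit{Symmetry.}
Mielke and Theil \cite{MT} prove uniqueness for smooth uniformly convex energies and state-independent dissipations. Stewart \cite{St} proves uniqueness for index-one differential variational inequalities with a symmetric positive definite coupling matrix, and shows by examples that positive definiteness is not enough. Ballard \cite{Ba} gives a contact problem with nonunique solutions for arbitrarily small friction. These works provide sufficient conditions and particular counterexamples. We know of no earlier result that starts from stability of an arbitrary state dependence and recovers a potential, let alone its regularity.

\smallskip\noindent\textit{Sources of the method.}
Norms adapted to a family of oblique projections are a known tool for the Skorokhod problem; see Dupuis and Ishii \cite{DI}, the dual formulation of Dupuis and Ramanan \cite{DR}, and Krej\v c\'\i\ and Vladimirov \cite{KV}. Nonuniqueness by repeated amplification at small scales appears in Bernard and El Kharroubi \cite{BE}. We combine these ideas with the local Blaschke--Kakutani theorem of Ivanov, Mamaev, and Nordskova \cite{IMN}. Our integration step is a Lipschitz version of the additive separability arguments of Leontief \cite{Leo} and Debreu \cite{De}. The sufficiency proofs adapt the energy method of \cite{MT} and Filippov's iteration \cite{Fi}. The new content lies mainly in the necessity statements.

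\subsection{Contributions}
\begin{itemize}
\item Uniqueness, continuity of the solution map, and continuity of the value functions each imply that $C$ has a potential in the sense of Definition~\ref{dPot} (Theorem~\ref{tRigid}). No differentiability of $C$ is assumed.
\item For sets of bounded diameter, having a potential is equivalent to \eqref{eGrad} (Theorem~\ref{tLiou}). The necessity of \eqref{eGrad} extends to Hilbert spaces (Corollary~\ref{cHilb}).
\item Uniform Lipschitz stability is equivalent to the existence of a potential of class $C^{2,1}_{\rm loc}$. If $\sigma$ is $C^{1,1}_{\rm loc}$ in the state, all the stability notions above coincide (Theorem~\ref{tEquiv}).
\item In this class we obtain explicit perturbation bounds for the solution sets and optimal values of Problem~\ref{p2}, of the kind requested in \cite[Section~7]{DMZ} (Theorem~\ref{tCoupled} and Corollary~\ref{cValue}).
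\end{itemize}

\subsection{Notation}
Throughout, $d\ge3$ and $|\cdot|$ is the Euclidean norm. We write $\B(u,r)$ for closed balls, $\B:=\B(0,1)$, and $\mathcal H$ for the Hausdorff distance. The set $\Sp_0\subset\Sp$ consists of the normalized nonzero rational vectors. A \emph{cap} of radius $\rho$ is a set $U=\{p\in\Sp\mid|p-p_0|<\rho\}$. We associate with it the open cone $\mathcal O_U:=\bigcup_{p\in U}p^\perp\setminus\{0\}$. The convex cone generated by a set is denoted by $\operatorname{cone}$, with $\operatorname{cone}\emptyset=\{0\}$. The constant $c$ may change from line to line.

\subsection{Outline of the paper}
Section~\ref{s2} states the known results that we use. Section~\ref{s3} introduces potentials and the perturbations with which we test stability. Section~\ref{s4} proves the rigidity theorems, and Section~\ref{s5} the quantitative characterization. Section~\ref{s6} gives examples, and Section~\ref{s7} lists what remains open.

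\section{Preliminaries}\label{s2}

For a continuous function $s:\Sp\to\R$, put $W(s):=\{v\mid\ip pv\le s(p)\text{ for all }p\in\Sp\}$.

\begin{lemma}\label{lW}
Suppose that $W(s)$ and $W(s')$ each contain a ball of radius $\rho>0$ and have diameter at most $R$. Then
\begin{enumerate}[{\rm(i)}]
\item $N_{W(s)}(v)=\operatorname{cone}\{p\in\Sp\mid\ip pv=s(p)\}$ for $v\in W(s)$;
\item $\mathcal H(W(s),W(s'))\le(R/\rho)\|s-s'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the normal cone formula for the sublevel set of $\max_p(\ip p\cdot-s(p))$ under Slater's condition. For (ii), let $e=\|s-s'\|_\infty$, $v\in W(s)$, and $\B(y,\rho)\subset W(s')$. Then $v':=(\rho v+ey)/(\rho+e)$ lies in $W(s')$, and $|v-v'|=(e/\rho)|v'-y|\le eR/\rho$.
\end{proof}

\begin{proposition}[\cite{KM}]\label{pKM}
Let $K(t,z)\subset\R^d$ be nonempty, closed, and convex, with $\mathcal H(K(t,z),K(t',z'))\le L_1|t-t'|+L_2|z-z'|$ and $L_2<1$. If $z_0\in K(0,z_0)$, then $\dot z\in-N_{K(t,z)}(z)$, $z(0)=z_0$, has a Lipschitz solution on $I$.
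\end{proposition}

The next statement combines the Berger--Wang formula \cite{BW} with the existence of extremal norms for irreducible families \cite[Chapter~2]{Ju}.

\begin{proposition}\label{pJSR}
Let $\Sigma$ be a bounded set of real $d\times d$ matrices with no common invariant subspace other than $\{0\}$ and $\R^d$. If every finite product of elements of $\Sigma$ has spectral radius at most $1$, then there is a norm on $\R^d$ in which all elements of $\Sigma$ are nonexpansive.
\end{proposition}

We need the local Blaschke--Kakutani theorem for hyperplanes.

\begin{proposition}[{\cite[Theorem~1.2]{IMN}}]\label{pIMN}
Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge3$, and let $U$ be a cap. Suppose that each $p^\perp$, $p\in U$, is the range of a linear projection of norm one. Then on $\mathcal O_U$ the norm coincides either with an inner product norm, or with the Minkowski functional of a cylinder whose generatrix is a line complementary to each $p^\perp$, $p\in U$.
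\end{proposition}

\section{Assumptions and Preliminary Results}\label{s3}

\subsection{Standing Assumptions}

The following hypotheses are in force from now on.
\begin{itemize}
\item[$H(C)$] Each $C(u)$, $u\in\R^d$, is compact and convex and contains a ball of a fixed radius $2r>0$. There is $\lambda<1$ such that $\mathcal H(C(u),C(v))\le\lambda|u-v|$ for all $u,v$.
\item[$H(k)$] Numbers $\eps\in(0,r]$ and $L>0$ are fixed. The set $\mathcal K$ consists of all continuous $k:I\times\Sp\to\R$ that are $L$-Lipschitz in $t$ and such that, for each $t$, some $a\in\R^d$ satisfies $\max_{p\in\Sp}|k(t,p)-\ip pa|\le\eps$.
\end{itemize}
Both $\eps$ and $L$ may be as small as we like. For $k\in\mathcal K$, the set $C_k(t,u)$ contains a ball of radius $r$ and lies in a translate of $C(u)+\eps\B$.

The parameter space is $\Xi:=\{(k,u_0)\mid k\in\mathcal K,\ u_0\in C_k(0,u_0)\}$, with the distance $\|k-k'\|_\infty+|u_0-u_0'|$. For $\eta\in\Xi$, let $\mathcal S(\eta)\subset C(I,\R^d)$ be the solution set of Problem~\ref{p1} with $g=0$. We consider three qualitative forms of structural stability.
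\begin{itemize}
\item[(U)] For each $\eta\in\Xi$, the set $\mathcal S(\eta)$ has at most one element.
\item[(PK)] The map $\mathcal S$ is Painlev\'e--Kuratowski continuous on $\Xi$.
\item[(V)] For each linear $\varphi:\R^d\to\R$, the value function $\eta\mapsto\inf\{\varphi(u(b))\mid u\in\mathcal S(\eta)\}$ is continuous from $\Xi$ to $\R\cup\{+\infty\}$.
\end{itemize}

\begin{remark}\label{rDMZ}
If $\operatorname{diam}C(u)\le R$ for all $u$, then Lemma~\ref{lW} gives
\[
\mathcal H(C_k(t,u),C_{k'}(s,v))\le\frac{R+2r}{r}\bigl(L|t-s|+\lambda|u-v|+\|k-k'\|_\infty\bigr).
\]
So for $\lambda<r/(R+2r)$, the operators $N_{C_k(t,u)}$ satisfy $H(\widetilde B)$(i)--(iii) of \cite{DMZ}, that is, all the operator hypotheses there except hypomonotonicity. If $C(u)=C_0+\gamma(u)$, this holds for every $\lambda<1$, because then $C_k(t,u)=C_k(t,0)+\gamma(u)-\gamma(0)$.
\end{remark}

Our arguments use the functions
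\[
h_p(u):=\ip pu-\sigma(u,p).
\]
For $p\in\Sp$ they satisfy
\begin{equation}\label{eh}
|h_p(u)-h_p(v)-\ip p{u-v}|\le\lambda|u-v|.
\end{equation}
Thus $h_p$ is $2$-Lipschitz and increases at rate at least $1-\lambda$ in the direction $p$. Feasibility $u\in C_k(t,u)$ means that $h_p(u)\le k(t,p)$ for all $p\in\Sp$. Taking $p=u/|u|$, we see that feasible points obey
\begin{equation}\label{eBound}
(1-\lambda)|u|\le\|k\|_\infty+\max_{p\in\Sp}|\sigma(0,p)|.
\end{equation}
Let $\Omega$ be the set of points at which all $h_p$, $p\in\Sp_0$, are differentiable. It has full measure by Rademacher's theorem.

\subsection{Potentials}

\begin{definition}\label{dPot}
A \emph{potential} for $C$ is a function $\psi\in C^{1,1}(\R^d)$, with $\mu\Id\le D^2\psi\le\Id$ a.e.\ for some $\mu>0$, such that
\begin{equation}\label{ePot}
\ip p{\nabla\psi(u)}=\beta_p(h_p(u))\qquad(u\in\R^d,\ p\in\Sp)
\end{equation}
for some functions $\beta_p:\R\to\R$.
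\end{definition}

The map $\nabla\psi$ is a bi-Lipschitz homeomorphism of $\R^d$. The restriction of \eqref{ePot} to the line $\R p$ determines $\beta_p$. It shows that $\beta_p$ is an increasing bijection with Lipschitz constant at most $1/(1-\lambda)$, and that $\beta_p(s)$ and $\beta_p^{-1}(s)$ are continuous in $(p,s)$. A potential turns the constraint into a state-independent convex constraint on $\nabla\psi(u)$.

\begin{proposition}\label{pNormal}
Let $\psi$ be a potential, and put $K_k(t):=W(p\mapsto\beta_p(k(t,p)))$ for $k\in\mathcal K$. Then $u\in C_k(t,u)$ if and only if $\nabla\psi(u)\in K_k(t)$, and in that case
\[
N_{C_k(t,u)}(u)=N_{K_k(t)}(\nabla\psi(u)).
\]
For $k,k'$ in a bounded subset of $\mathcal K$, we have $\mathcal H(K_k(t),K_{k'}(s))\le c(|t-s|+\|k-k'\|_\infty)$.
\end{proposition}

\begin{proof}
The equivalence follows from \eqref{ePot}, and the two systems of inequalities have the same active directions. By \eqref{eBound}, the sets $K_k(t)$ are uniformly bounded when $k$ is. In view of Lemma~\ref{lW}, it remains to find a ball of fixed radius in $K_k(t)$.

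Let $a$ be as in $H(k)$. The map $u\mapsto\{y\mid\B(y,2r)\subset C(u)+a\}$ has closed graph and nonempty convex values. Since $\lambda<1$, it sends a large ball into itself, so it has a fixed point $u_*$ by Kakutani's theorem. Then $h_p(u_*)\le\ip pa-2r\le k(t,p)-r$ for all $p\in\Sp$. Hence all points of $\B(u_*,r/2)$ are feasible, and $K_k(t)$ contains a ball of radius $\mu r/2$.
\end{proof}

\subsection{Perturbations by Small Facets}

\begin{lemma}\label{lFacet}
Let $u_*\in\R^d$, $B_*:=\B(u_*,\eps/4)$, and $R\ge\operatorname{diam}C(u_*)$. Let $p_1,\dots,p_N$ lie in a cap $U$ of radius $\eps/(2R)$, and let $q_i:I\to\R$ be $L$-Lipschitz with $q_i\ge\inf_{B_*}h_{p_i}$. Then there is $k\in\mathcal K$ such that, for $u\in B_*$ and $t\in I$, we have $u\in C_k(t,u)$ if and only if $h_{p_i}(u)\le q_i(t)$ for all $i$, and in that case
\[
N_{C_k(t,u)}(u)=\operatorname{cone}\{p_i\mid h_{p_i}(u)=q_i(t)\}.
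\]
The map $(q_i)\mapsto k$ is nonexpansive for the supremum norms, and the vector $a$ in $H(k)$ depends only on $u_*$ and $U$.
\end{lemma}

\begin{proof}
Let $p_0$ be the center of $U$. Choose $z\in C(u_*)$ with $\ip{p_0}z=\sigma(u_*,p_0)$, and put $a:=u_*-z$. For $p\in U$ we have $\sigma(u_*,p)-\ip pz\le R|p-p_0|\le\eps/2$, and so $h_p\ge\ip pa-\eps$ on $B_*$. Therefore
\[
k(t,p):=\ip pa+\min\Bigl\{\eps,\ \min_i\bigl(q_i(t)-\ip{p_i}a+(R+2\eps)|p-p_i|\bigr)\Bigr\}
\]
belongs to $\mathcal K$. If $u\in B_*$ and $v\in C(u)+a+\eps\B$, the function $p\mapsto\ip p{v-a}-\sigma(u,p)$ is $(R+2\eps)$-Lipschitz. It follows that
\[
C_k(t,u)=(C(u)+a+\eps\B)\cap\bigcap_i\{v\mid\ip{p_i}v\le\sigma(u,p_i)+q_i(t)\}.
\]
Since $u_*\in C(u_*)+a$, the distance from $u$ to $C(u)+a$ is at most $\eps/2$. So $u$ is an interior point of the first set on the right, and the claims follow.
\end{proof}

Given two points $u,v$ and $p\in\Sp$, a \emph{$p$-step} moves the point with the larger value of $h_p$ in the direction $-p$ until the two values agree. The other point stays where it is. By \eqref{eh}, the distance traveled is at most $2|u-v|/(1-\lambda)$.

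For $x\in\Omega$ and $p\in\Sp_0$, put $n(p):=\nabla h_p(x)$ and define the oblique projection
\begin{equation}\label{ePi}
\Pi_p\xi=\Pi_p(x)\xi:=\xi-\frac{\ip{n(p)}\xi}{\ip{n(p)}p}\,p.
\end{equation}
If a $p$-step takes $(u,v)$ to $(u',v')$, then
\begin{equation}\label{eStep}
u'-v'=\Pi_p(x)(u-v)+o(|u-x|+|v-x|).
\end{equation}
Indeed, $\Pi_p(u'-v')=\Pi_p(u-v)$, while $h_p(u')=h_p(v')$ gives $\ip{n(p)}{u'-v'}=o(|u'-x|+|v'-x|)$.

\begin{remark}\label{rReal}
In the setting of Lemma~\ref{lFacet}, let two curves $u,v:I\to B_*$ have speed at most $L/4$. Suppose that their motion consists of finitely many $p_i$-steps, pauses, and common translations. Let $g$ be the common velocity during the translations and $0$ otherwise, and put
\[
q_i(t):=\max\{h_{p_i}(u(t)),h_{p_i}(v(t))\}.
\]
Both curves are feasible, and the $i$th constraint is active at the moving point during a $p_i$-step. Hence both curves solve Problem~\ref{p1} with the same $k$ and $g$.
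\end{remark}

\section{Rigidity of Stable State Dependence}\label{s4}

We first show that the projections \eqref{ePi} at a given point are either orthogonal for one inner product or have an expanding product. An expanding product leads to nonuniqueness, while a field of inner products integrates to a potential.

In the next two lemmas, $n:\Sp_0\to\R^d$ is any map with $|n(p)-p|\le\lambda$, not necessarily continuous, and $\Pi_p$ is given by \eqref{ePi}.

\begin{lemma}\label{lKak}
Let $U$ be a cap such that $n(U\cap\Sp_0)$ is not contained in a line through the origin. Suppose that all $\Pi_p$, $p\in U\cap\Sp_0$, are nonexpansive in a norm with dual norm $\|\cdot\|_*$. Then there is a symmetric positive definite matrix $\Gamma$ such that $\|\xi\|_*^2=\ip{\Gamma\xi}\xi$ on $\mathcal O_U$, and $\Gamma n(p)$ is a positive multiple of $p$ for all $p\in U\cap\Sp_0$.
\end{lemma}

\begin{proof}
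The transpose of $\Pi_p$ is the projection onto $p^\perp$ along $n(p)$, and it is nonexpansive for $\|\cdot\|_*$. Thus
\begin{equation}\label{eOrth}
\|\xi+sn(p)\|_*\ge\|\xi\|_*\qquad(\xi\in p^\perp,\ s\in\R,\ p\in U\cap\Sp_0).
\end{equation}
Taking limits of these projections, we obtain a projection of norm one onto $p^\perp$ for every $p\in U$. So Proposition~\ref{pIMN} applies to $\|\cdot\|_*$.

Suppose that the cylindrical case occurs, with generatrix $\ell$. Choose $p\in U\cap\Sp_0$ with $n(p)\notin\ell$, and write $n(p)=\xi+l$ with $0\ne\xi\in p^\perp$ and $l\in\ell$. For small $s>0$ we have $\xi-sn(p)\in\mathcal O_U$, and hence $\|\xi-sn(p)\|_*=(1-s)\|\xi\|_*$. This contradicts \eqref{eOrth}.

Hence $\|\xi\|_*^2=\ip{\Gamma\xi}\xi$ on $\mathcal O_U$ for a symmetric positive definite $\Gamma$. Differentiating \eqref{eOrth} at $s=0$ shows that $\Gamma n(p)$ is orthogonal to $p^\perp$, so it is a multiple of $p$. The factor is positive because $\ip{n(p)}p>0$.
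\end{proof}

\begin{lemma}\label{lDich}
Let $\rho>0$. Suppose that $\Pi_{p_N}\cdots\Pi_{p_1}$ has spectral radius at most $1$ whenever $p_1,\dots,p_N\in\Sp_0$ lie in one cap of radius $\rho$. Then there is a symmetric positive definite matrix $Q$ such that $n(p)$ is a positive multiple of $Qp$ for all $p\in\Sp_0$.
\end{lemma}

\begin{proof}
Call a cap $U$ of radius $\rho$ \emph{full} if $n((U\cap\Sp_0)\setminus Z)$ spans $\R^d$ for every proper subspace $Z$.

\smallskip\noindent\textbf{Step 1: A full cap exists.}
Suppose not. Cover $\Sp$ by finitely many caps $U_j$ of radius $\rho$, and choose proper subspaces $Z_j,Z_j'$ with $n((U_j\cap\Sp_0)\setminus Z_j)\subset Z_j'$. Choose $0<\theta<1-\lambda$ so that every cap of radius $\theta$ lies in some $U_j$. The set $\Sp_0\setminus\bigcup_jZ_j$ is dense in $\Sp$, so finitely many caps of radius $\theta$ with centers $p_i$ in this set cover $\Sp$. Let $(\chi_i)$ be a subordinate partition of unity, and put
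\[
\tilde n(p):=\sum_i\chi_i(p)\,n(p_i).
\]
For each $p$, the points $p_i$ with $\chi_i(p)>0$ lie in a single $U_j$. Hence $\tilde n$ takes values in $\bigcup_jZ_j'$. On the other hand, $|\tilde n(p)-p|\le\lambda+\theta<1$. Thus $\tilde n/|\tilde n|$ is homotopic to the identity of $\Sp$, and is therefore onto. This is impossible, since finitely many proper subspaces do not cover $\Sp$.

\smallskip\noindent\textbf{Step 2: The conclusion holds on a full cap.}
Let $U$ be full, and let $Z$ be a proper subspace invariant under all $\Pi_p$, $p\in U\cap\Sp_0$. If $\xi\in Z$ and $p\notin Z$, then $\xi-\Pi_p\xi\in Z\cap\R p=\{0\}$, so $\ip{n(p)}\xi=0$. Fullness gives $Z=\{0\}$. Proposition~\ref{pJSR} and Lemma~\ref{lKak} now yield a matrix $Q_U=\Gamma^{-1}$ with the required property on $U\cap\Sp_0$.

\smallskip\noindent\textbf{Step 3: Propagation.}
Let $U'$ be a cap of radius $\rho$ that meets the full cap $U$. For a proper subspace $Z$, the vectors $Q_Up$ with $p\in(U\cap U'\cap\Sp_0)\setminus Z$ span $\R^d$. So $U'$ is full. Every vector of $U\cap U'$ is an eigenvector of $Q_U^{-1}Q_{U'}$, and hence $Q_{U'}$ is a positive multiple of $Q_U$. The claim follows because $\Sp$ is connected.
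\end{proof}

The next lemma turns an expanding product into a separation of fixed size. Differentiability is used at one point only.

\begin{lemma}\label{lAmp}
Let $u_*\in\Omega$ and $p_1,\dots,p_N\in\Sp_0$, and suppose that $M:=\Pi_{p_N}(u_*)\cdots\Pi_{p_1}(u_*)$ has spectral radius greater than $1$. Call the sequence of steps $p_1,\dots,p_N$ a \emph{round}. For every $s>0$ there is $s'>0$ with the following property. Arbitrarily close to $(u_*,u_*)$ there is a pair of points that finitely many rounds bring to a distance at least $s'$ from each other, with total distance traveled at most $s$.
\end{lemma}

\begin{proof}
Split $\R^d=Z_+\oplus Z_-$ into the spectral subspaces of $M$ for the eigenvalues of modulus $>1$ and $\le1$. There are numbers $\alpha>\beta>1$ and a norm $\|\xi\|=\max\{\|\xi^+\|,\|\xi^-\|\}$ such that $\|M\xi^+\|\ge\alpha\|\xi^+\|$ and $\|M\xi^-\|\le\beta\|\xi^-\|$.

Let $(u_j,v_j)$ be the pair after $j$ rounds. Put $\delta_j:=u_j-v_j$ and $\varrho_j:=\|u_j-u_*\|+\|v_j-u_*\|$. There is $c_0$ such that the distance traveled in the next round is at most $c_0\|\delta_j\|$, in either norm. Together with \eqref{eStep}, this gives
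\[
\varrho_{j+1}\le\varrho_j+c_0\|\delta_j\|,\qquad\delta_{j+1}=M\delta_j+o(\varrho_j).
\]
Put $\theta:=(\alpha+\beta)/2$ and $\Lambda:=1+c_0/(\theta-1)$. Take $s_0>0$ so small that $c_0s_0\theta/(\theta-1)\le s$, and that the error term has norm at most $(\alpha-\theta)\varrho_j/\Lambda$ whenever $\varrho_j\le\Lambda s_0$.

Suppose that $\|\delta_j\|\le s_0$ and
\begin{equation}\label{eCone}
\|\delta_j^-\|\le\|\delta_j^+\|,\qquad\varrho_j\le\Lambda\|\delta_j\|.
\end{equation}
Then $\|\delta_{j+1}^+\|\ge\theta\|\delta_j\|\ge\|\delta_{j+1}^-\|$ and $\varrho_{j+1}\le(\Lambda+c_0)\|\delta_j\|\le\Lambda\theta\|\delta_j\|$. So \eqref{eCone} holds for $j+1$.

Start from $(u_*+\xi,u_*)$, where $\xi\in Z_+\setminus\{0\}$ is arbitrarily small. Then \eqref{eCone} holds for $j=0$, and $\|\delta_j\|$ grows by a factor at least $\theta$ in each round until it exceeds $s_0$. The distance traveled up to that moment is at most $c_0s_0\theta/(\theta-1)$.
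\end{proof}

We now integrate the pointwise structure. The matrix field below has no regularity, so the Frobenius theorem is not available.

\begin{lemma}\label{lInt}
Suppose that for a.e.\ $u$ there are a symmetric positive definite matrix $Q(u)$ and numbers $c_p(u)>0$ with $\nabla h_p(u)=c_p(u)Q(u)p$ for all $p\in\Sp_0$. Then $C$ has a potential.
\end{lemma}

\begin{proof}
\textbf{Step 1: Uniform bounds.}
Normalize the largest eigenvalue of $Q$ to $1$. Let $\tau$ be the smallest one, and let $v_1,v_d$ be corresponding orthonormal eigenvectors. By \eqref{eh} and density, $\ip{Qp}p\ge\frac{1-\lambda}2|Qp||p|$ for all $p\in\R^d$. The choice $p=\sqrt\tau\,v_1+v_d$ gives $\sqrt\tau\ge(1-\lambda)/4$. Hence the eigenvalues of $Q$ and the numbers $c_p$ lie between positive constants that depend only on $\lambda$.

\smallskip\noindent\textbf{Step 2: Global coordinates.}
Let $e_1,\dots,e_d$ be the standard basis, and write $c_i:=c_{e_i}$. We claim that
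\[
X^j(u):=(h_{e_1}(u),\dots,h_{e_j}(u),u_{j+1},\dots,u_d)
\]
is a bi-Lipschitz homeomorphism of $\R^d$ for $0\le j\le d$. This is clear for $j=0$; assume it for $j-1$. The Lipschitz map $X^j\circ(X^{j-1})^{-1}$ changes only the $j$th coordinate. The derivative of the new $j$th coordinate with respect to the old one equals a.e.
\[
\frac{\det DX^j}{\det DX^{j-1}}=c_j\frac{\Delta_j}{\Delta_{j-1}},
\]
where $\Delta_j$ is the $j$th leading principal minor of $Q$ and $\Delta_0=1$. By Step~1 this is bounded below by a positive constant. By Fubini's theorem and continuity, the new coordinate increases at least at this rate along every line parallel to $e_j$. So the map is a bi-Lipschitz homeomorphism, and the claim follows. Put $X:=X^d$. Since $X$ and $X^{-1}$ preserve null sets, the chain rule applies a.e.\ below.

\smallskip\noindent\textbf{Step 3: Separation of variables.}
Let $i\ne j$, $p=(e_i+e_j)/\sqrt2$, and $f:=h_p\circ X^{-1}$. We have
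\[
\nabla h_p=\frac{c_p}{\sqrt2}\Bigl(\frac{\nabla X_i}{c_i}+\frac{\nabla X_j}{c_j}\Bigr).
\]
Thus $\partial_lf=0$ a.e.\ for $l\ne i,j$, so $f$ depends only on $(x_i,x_j)$. Moreover, $\partial_if/\partial_jf=(c_j/c_i)\circ X^{-1}$. Consequently the functions $\ell_i:=\log(c_1/c_i)\circ X^{-1}$ are bounded and measurable, and $\ell_i-\ell_j$ agrees a.e.\ with a function of $(x_i,x_j)$.

Let $\mathbb E$ denote expectation for the standard Gaussian measure on $\R^d$, under which the coordinates are independent. For $l\ne i$, put
\[
\omega_i(x_i):=\mathbb E[\ell_i-\ell_l\mid x_i]+\mathbb E[\ell_l].
\]
This bounded function does not depend on $l$, since $\ell_l-\ell_{l'}$ does not involve $x_i$ when $l,l'\ne i$. Given $i\ne j$, choose a third index $l$, which is possible because $d\ge3$. Then, almost everywhere,
\[
\ell_i-\ell_j=\mathbb E[\ell_i-\ell_l\mid x_i,x_j]-\mathbb E[\ell_j-\ell_l\mid x_i,x_j]=\omega_i(x_i)-\omega_j(x_j).
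\]
In other words, $\gamma(u):=e^{\omega_i(X_i(u))}c_i(u)$ does not depend on $i$.

\smallskip\noindent\textbf{Step 4: The potential.}
Define $\Phi_i(u):=\int_0^{X_i(u)}e^{\omega_i(s)}\,ds$. Then $\Phi$ is Lipschitz, and $D\Phi=\gamma Q$ is symmetric and uniformly positive definite a.e. After multiplication by a constant, $\Phi=\nabla\psi$ with $\mu\Id\le D^2\psi\le\Id$.

For $p\in\Sp_0$, the gradient of $h_p\circ\Phi^{-1}$ is a.e.\ a positive multiple of $p$. So $h_p$ is a strictly increasing function of $\ip p\Phi$, which is \eqref{ePot}. For arbitrary $p\in\Sp$, define $\beta_p$ by requiring \eqref{ePot} on the line $\R p$. Then $\beta_p(s)$ is continuous in $(p,s)$, and \eqref{ePot} extends from $\Sp_0$ to $\Sp$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{tRigid}
Under $H(C)$ and $H(k)$, each of the properties {\rm(U)}, {\rm(PK)}, and {\rm(V)} implies that $C$ has a potential. More precisely, if $C$ has no potential, then there are $\eta,\eta_n^+,\eta_n^-\in\Xi$ with $\eta_n^\pm\to\eta$ such that
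\[
\mathcal S(\eta_n^\pm)=\{u_n^\pm\},\qquad u_n^\pm\to u^\pm\in\mathcal S(\eta)\ \text{uniformly},\qquad u^+(b)\ne u^-(b).
\]
All these parameters satisfy $H(k)$ with one constant vector $a$.
\end{theorem}

\begin{proof}
Suppose that $C$ has no potential. By Lemmas~\ref{lInt} and~\ref{lDich}, there are $u_*\in\Omega$ and $p_1,\dots,p_N\in\Sp_0$, lying in a cap of radius $\eps/(2\operatorname{diam}C(u_*))$, to which Lemma~\ref{lAmp} applies.

\smallskip\noindent\textbf{Step 1: The approximating problems.}
Use Lemma~\ref{lAmp} with $s<\min\{\eps/8,Lb/4\}$ and with initial pairs converging to $(u_*,u_*)$. Perform the steps at speed $L/4$ on pairwise disjoint closed subintervals of $I$, possibly degenerate, and let both points rest at all other times. For large $n$ this gives curves $u_n^\pm$ in the interior of $B_*$ with
\[
u_n^\pm(0)\to u_*,\qquad|u_n^+(b)-u_n^-(b)|\ge s'.
\]
Let $J_i^n$ be the union of the intervals used for the $i$th step of the rounds. Put
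\[
q_i^n(t):=\max\{h_{p_i}(u_n^+(t)),h_{p_i}(u_n^-(t))\}+\tfrac1n\operatorname{dist}(t,J_i^n).
\]
For large $n$ these functions are $L$-Lipschitz. Let $k_n$ be given by Lemma~\ref{lFacet}, and put $\eta_n^\pm:=(k_n,u_n^\pm(0))$. As in Remark~\ref{rReal}, $u_n^\pm\in\mathcal S(\eta_n^\pm)$. The sets $J_1^n,\dots,J_N^n$ are closed and disjoint, so at each time at most one index is active along either curve.

\smallskip\noindent\textbf{Step 2: Uniqueness for the approximating problems.}
Let $u=u_n^\pm$ and $\tilde u\in\mathcal S(\eta_n^\pm)$, and suppose that they agree on $[0,t_1]$ with $t_1<b$. By continuity, on some interval $[t_1,t_2]$ with $t_2>t_1$ both curves stay in $B_*$, and all indices except possibly one, say $i$, are inactive for both. There
\[
u=u(t_1)-\nu p_i,\qquad\tilde u=u(t_1)-\tilde\nu p_i,
\]
with nondecreasing absolutely continuous functions $\nu,\tilde\nu$ vanishing at $t_1$. Where $\tilde\nu>\nu$, we have $h_{p_i}(\tilde u)<h_{p_i}(u)\le q_i^n$, so $\tilde\nu$ has zero derivative a.e.\ there. Hence $(\tilde\nu-\nu)_+$ is nonincreasing and vanishes. By symmetry, $\tilde\nu=\nu$. It follows that $\tilde u=u$ on $I$.

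\smallskip\noindent\textbf{Step 3: Passage to the limit.}
Along a subsequence, $u_n^\pm\to u^\pm$ and $q_i^n\to q_i$ uniformly. Then $k_n\to k$, where $k$ corresponds to $(q_i)$ in Lemma~\ref{lFacet}. Both limit curves are feasible for $k$ and start at $u_*$. Put $\eta:=(k,u_*)$. For either sign, we have
\[
-\dot u_n^\pm=\sum_i\zeta_i^np_i,\qquad0\le\zeta_i^n\le L/4,\qquad\int_0^b\zeta_i^n\bigl(q_i^n-h_{p_i}(u_n^\pm)\bigr)\,dt=0.
\]
These relations pass to weak$^*$ limits $\zeta_i$ of the multipliers. Since $q_i-h_{p_i}(u^\pm)\ge0$, the function $\zeta_i$ vanishes a.e.\ where the index $i$ is inactive. So $u^\pm\in\mathcal S(\eta)$, and $|u^+(b)-u^-(b)|\ge s'$.

Thus (U) fails. Property (PK) fails because $u^-\notin\liminf_n\mathcal S(\eta_n^+)$. Property (V) fails for $\varphi=\ip{u^+(b)-u^-(b)}\cdot$, because the values along $\eta_n^+$ and $\eta_n^-$ have different limits.
\end{proof}

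For sets of bounded diameter, a potential leaves no room for a change of shape.

\begin{theorem}\label{tLiou}
Assume $H(C)$ and $\operatorname{diam}C(u)\le R$ for all $u$. Then $C$ has a potential if and only if $C(u)=C_0+\nabla\phi(u)$ for a convex body $C_0$ and some $\phi\in C^{1,1}(\R^d)$. It has a potential of class $C^{2,1}_{\rm loc}$ if and only if this holds with $\phi\in C^{2,1}_{\rm loc}$.
\end{theorem}

\begin{proof}
If $C=C_0+\nabla\phi$, then $\nabla\phi$ is $\lambda$-Lipschitz, and $\psi=\frac14|u|^2-\frac12\phi$ is a potential.

Conversely, let $\psi$ be a potential, and write $y=\nabla\psi(u)$. For all $p\in\R^d$ we have $h_p(u)=\min_{v\in C(u)}\ip p{u-v}$. As a function of $p$, this differs from a linear function by an $R$-Lipschitz one. Hence
\begin{equation}\label{eSecond}
|h_{p+q}(u)+h_{p-q}(u)-2h_p(u)|\le2R|q|.
\end{equation}
By \eqref{ePot} and homogeneity, $h_p(u)=\chi(p,\ip py)$ for $p\ne0$, with $\chi$ continuous. Take orthogonal unit vectors $p,e$, and use \eqref{eSecond} with $y=sp+Ne$ and $q=\tau e/N$. Then $\ip{p\pm q}y=s\pm\tau$. Letting $N\to\infty$ gives
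\[
\chi(p,s+\tau)+\chi(p,s-\tau)=2\chi(p,s).
\]
So $\chi(p,\cdot)$ is affine, and $h_p(u)=\alpha(p)\ip py+\chi(p,0)$ with $\alpha$ continuous and positively homogeneous of degree zero.

Now replace $y$ by $Ny$ in \eqref{eSecond}, divide by $N$, and let $N\to\infty$. This shows that $p\mapsto\alpha(p)\ip py$, extended by $0$ at the origin, is linear. For $y\ne0$ it vanishes on the hyperplane $y^\perp$, so it is a constant multiple of $\ip py$. By continuity, $\alpha$ is constant. Therefore
\[
\sigma(u,p)=\ip p{u-\alpha\nabla\psi(u)}-\chi(p,0),
\]
which is the claim with $\phi=\frac12|u|^2-\alpha\psi$. Both formulas relating $\phi$ and $\psi$ preserve the class $C^{2,1}_{\rm loc}$.
\end{proof}

\begin{corollary}\label{cHilb}
Replace $\R^d$ by a real Hilbert space $H$ of dimension at least three. In $H(C)$, replace compactness by the requirement that the sets be closed with diameters at most $R$. If {\rm(U)}, {\rm(PK)}, or {\rm(V)} holds, then $C(u)=C(0)+\nabla\phi(u)$ for some $\phi\in C^{1,1}(H)$.
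\end{corollary}

\begin{proof}
Let $Z\subset H$ be a subspace of finite dimension at least three. The sets $\operatorname{proj}_ZC(u)$, $u\in Z$, satisfy $H(C)$ in $Z$, and their functions $h_p$, $p\in Z$, are the restrictions of the original ones. Suppose that this family has no potential. Construct $p_i$, $q_i^n$, and $u_n^\pm$ in $Z$ as in Theorem~\ref{tRigid}, using caps of radius $\eps/(2R)$. The proof of Lemma~\ref{lFacet} and Steps~2 and~3 of that theorem remain valid in $H$. So all three properties fail in $H$, contrary to the assumption.

By Theorem~\ref{tLiou}, we therefore have $\sigma(u,p)-\sigma(0,p)=\ip p{\nabla\phi_Z(u)}$ for $u,p\in Z$, with $\phi_Z(0)=0$. Each $\phi_Z$ is the restriction of
\[
\phi(u):=\int_0^1\bigl(\sigma(su,u)-\sigma(0,u)\bigr)\,ds.
\]
Since $Z$ is arbitrary, $\sigma(u,\cdot)-\sigma(0,\cdot)$ is linear on $H$. By $H(C)$ it equals $\ip\cdot{\gamma(u)}$ for a Lipschitz map $\gamma$, and $\gamma=\nabla\phi$.
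\end{proof}

\section{Quantitative Stability and Robust Optimal Values}\label{s5}

We next show that a Lipschitz estimate forces one more derivative on the potential, and that this regularity is also sufficient.

\begin{lemma}\label{lCurl}
Let $\psi\in C^{1,1}$ satisfy $D^2\psi=\gamma Q$ a.e.\ on an open ball. Suppose that $\gamma$ is a scalar function and that $Q$ and $\Gamma:=Q^{-1}$ are Lipschitz. Then $D^2\psi$ is Lipschitz on this ball.
\end{lemma}

\begin{proof}
The function $\gamma$ is bounded and measurable. Fix $l$, and choose $j\ne l$. We have $\partial_l(\gamma Q_{ij})=\partial_j(\gamma Q_{il})$ in distributions. Test this with the Lipschitz function $\Gamma_{ji}\zeta$, where $\zeta\in C_c^\infty$, and sum over $i$. Since $(\Gamma Q)_{jj}=1$ and $(\Gamma Q)_{jl}=0$, we obtain $|\int\gamma\,\partial_l\zeta|\le c\|\zeta\|_{L^1}$. So $\gamma$ is Lipschitz.
\end{proof}

\begin{theorem}\label{tEquiv}
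Under $H(C)$ and $H(k)$, the following statements are equivalent.
\begin{enumerate}[{\rm(a)}]
\item $C$ has a potential with a locally Lipschitz Hessian.
\item For every bounded $D\subset\mathcal K$ there is $M\ge1$ such that $|u(b)-v(b)|\le M|u(0)-v(0)|$ for any two solutions of Problem~\ref{p1} with the same $k\in D$ and the same $g$, $\|g\|_\infty\le1$.
\item Problem~\ref{p1} is solvable for all $(k,u_0)\in\Xi$ and $g\in L^\infty(I,\R^d)$. For each bounded set of data $(k,g)$ in $\mathcal K\times L^\infty$ there is $c$ such that solutions $u,v$ with data $(k,g)$, $(k',g')$ in this set satisfy
\begin{equation}\label{eEst}
|u(t)-v(t)|\le c\Bigl(|u(0)-v(0)|+\|k-k'\|_\infty^{1/2}+\int_0^t|g-g'|\,ds\Bigr),\qquad t\in I.
\end{equation}
\end{enumerate}
If $\sigma(\cdot,p)\in C^{1,1}_{\rm loc}$ for each $p$, these statements are also equivalent to each of {\rm(U)}, {\rm(PK)}, and {\rm(V)}.
\end{theorem}

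\begin{proof}
\textbf{Step 1: (a) implies (c).}
By Proposition~\ref{pNormal}, Problem~\ref{p1} reads
\[
\xi:=g-\dot u\in N_{K_k(t)}(\nabla\psi(u)).
\]
Put $\bar g(t):=\int_0^tg\,ds$. For $z=u-\bar g$, this is the sweeping process with the sets $K_k(t)+z-\nabla\psi(z+\bar g(t))$. They are Lipschitz in $t$ and $(1-\mu)$-Lipschitz in $z$. Proposition~\ref{pKM} gives existence.

Now let the data range over a bounded set. All solutions stay in a fixed ball by \eqref{eBound}. With $y=\nabla\psi(u)$, for a.e.\ $t$ and all $s$ we have
\[
\ip{\xi(t)}{y(s)-y(t)}\le|\xi(t)|\operatorname{dist}(y(s),K_k(t))\le c|\xi(t)||s-t|.
\]
Letting $s\to t$ from both sides gives $|\ip\xi{D^2\psi(u)(g-\xi)}|\le c|\xi|$. Hence $\mu|\xi|\le c+|g|$, so $\xi$ and $\dot u$ are uniformly bounded.

For two solutions, put $\xi':=g'-\dot v$, $e:=\nabla\psi(u)-\nabla\psi(v)$, and
\[
V:=\psi(u)-\psi(v)-\ip{\nabla\psi(v)}{u-v}.
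\]
Then $\frac\mu2|u-v|^2\le V\le\frac12|u-v|^2$. Since the Hessian is Lipschitz on the ball,
\[
\dot V=\ip e{\dot u}-\ip{D^2\psi(v)(u-v)}{\dot v}\le\ip e{\dot u-\dot v}+cV.
\]
The normal cone inequalities and Proposition~\ref{pNormal} give $\ip\xi e\ge-c\|k-k'\|_\infty$ and $\ip{\xi'}e\le c\|k-k'\|_\infty$. Thus $\tilde V:=V+\|k-k'\|_\infty$ satisfies
\[
\frac{d}{dt}\tilde V\le c\tilde V+c\tilde V^{1/2}|g-g'|.
\]
Gronwall's inequality for $(\tilde V+\delta)^{1/2}$, followed by $\delta\downarrow0$, gives \eqref{eEst}. Clearly (c) implies (b), (U), (PK), and (V).

\smallskip\noindent\textbf{Step 2: (b) bounds products of projections taken at different points.}
Assume (b). By Theorem~\ref{tRigid}, there is a potential $\psi$. Let $\Omega'\subset\Omega$ be a set of full measure on which $\nabla\psi$ is differentiable, with symmetric derivative between $\mu\Id$ and $\Id$. By \eqref{ePot}, the increments of $h_p$ and of $\ip p{\nabla\psi}$ have the same sign. Therefore
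\begin{equation}\label{eCp}
\nabla h_p(x)=c_p(x)D^2\psi(x)p,\qquad1-\lambda\le c_p(x)\le2/\mu\qquad(x\in\Omega',\ p\in\Sp_0).
\end{equation}

Fix $u_*\in\R^d$ and a cap $U$ as in Lemma~\ref{lFacet}. The functions $k$ produced by that lemma form a bounded set; let $M$ be its constant in (b). Let $B'$ be an open ball centered at $u_*$ whose diameter $l_0$ satisfies $l_0\le\eps/4$ and $4l_0\le b\min\{1,L/4\}$.

A \emph{chain} consists of points $x_0,\dots,x_N\in\Omega'\cap B'$ and directions $p_1,\dots,p_N\in U\cap\Sp_0$, where $N\ge0$. Its length is $l:=\sum_j|x_j-x_{j-1}|$, and its matrix is $\Pi:=\Pi_{p_N}(x_N)\cdots\Pi_{p_1}(x_1)$.

Suppose first that $l\le2l_0$. Start from the pair $(x_0+\tau\xi,x_0)$. For $j=1,\dots,N$, translate both points by $x_j-x_{j-1}$ and then perform a $p_j$-step, always at speed $\min\{1,L/4\}$. By induction, both points are within $O(\tau)$ of $x_j$ after stage $j$. By \eqref{eStep}, their final difference is $\tau\Pi\xi+o(\tau)$. For small $\tau>0$ the motion stays in $B_*$ and ends before time $b$; afterwards let both points rest. Remark~\ref{rReal} and (b) give $|\Pi\xi|\le M|\xi|$.

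Any chain can be cut into consecutive chains of length at most $2l_0$, all but the last of length greater than $l_0$. Hence, with $\kappa:=l_0^{-1}\log M$, every chain satisfies
\[
|\Pi\xi|\le Me^{\kappa l}|\xi|.
\]

\smallskip\noindent\textbf{Step 3: (b) implies (a).}
Following the classical construction of extremal norms \cite{RS}, for $x\in\Omega'\cap B'$ we define
\[
\|\xi\|_x:=\sup\{e^{-\kappa l}|\Pi\xi|\mid\text{chains with }x_0=x\}.
\]
These norms satisfy
\[
|\xi|\le\|\xi\|_x\le M|\xi|,\qquad\|\xi\|_x\le e^{\kappa|x-x'|}\|\xi\|_{x'},\qquad\|\Pi_p(x)\xi\|_x\le\|\xi\|_x\quad(p\in U\cap\Sp_0).
\]
The second inequality follows by changing the initial point of a chain. The third follows by prefixing a link of length zero with direction $p$.

By \eqref{eCp}, Lemma~\ref{lKak} applies at each $x$. It gives a matrix $\Gamma(x)$ that represents the squared dual norm on the open cone $\mathcal O_U$, which does not depend on $x$. For each unit vector $\xi\in\mathcal O_U$, the function $x\mapsto\ip{\Gamma(x)\xi}\xi$ is therefore Lipschitz, with values in $[M^{-2},1]$. A quadratic form is determined linearly by its values at finitely many fixed vectors of $\mathcal O_U$. So $\Gamma$ is Lipschitz on $\Omega'\cap B'$, and it extends to a Lipschitz map on $B'$.

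By Lemma~\ref{lKak} and \eqref{eCp}, every $p\in U$ is an eigenvector of $\Gamma(x)D^2\psi(x)$. Hence $\Gamma(x)D^2\psi(x)=\gamma(x)\Id$, and the bounds above give $\mu M^{-2}\le\gamma\le1$. Thus $\Gamma$ is uniformly positive definite, and $D^2\psi=\gamma\Gamma^{-1}$. By Lemma~\ref{lCurl}, $D^2\psi$ is Lipschitz on $B'$. Since $u_*$ is arbitrary, (a) holds.

\smallskip\noindent\textbf{Step 4: The smooth case.}
Let $\sigma(\cdot,p)\in C^{1,1}_{\rm loc}$ for each $p$, and assume (U), (PK), or (V). Theorem~\ref{tRigid} gives a potential, and \eqref{eCp} holds. The matrix $T$ with columns $\nabla h_{e_i}$ is locally Lipschitz and equals $D^2\psi\operatorname{diag}(c_{e_i})$ a.e., so its inverse is bounded and locally Lipschitz. With $\bar p:=d^{-1/2}(1,\dots,1)$, the matrix
\[
Q:=T\operatorname{diag}(T^{-1}\nabla h_{\bar p})=d^{-1/2}c_{\bar p}\,D^2\psi
\]
is locally Lipschitz with bounded inverse. Lemma~\ref{lCurl} gives (a).
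\end{proof}

We return to the coupled system, under the following additional hypotheses.
\begin{itemize}
\item[$H(A)$] $A$ generates a $C_0$-semigroup on $E$, and $\mathcal B:Y\to E$ is linear and bounded.
\item[$H(F,G)$] $F$ and $G$ have nonempty closed convex values in $E$ and $\R^d$, respectively, and are measurable in $t$. Their elements have norm at most $c(1+\|x\|_E+|u|)$. Both maps are $l(t)$-Lipschitz in $(x,u)$ for the Hausdorff distance, with $l\in L^1(I)$.
\end{itemize}
For data $\pi=(x_0,u_0,k,w)$ with $(k,u_0)\in\Xi$, let $\mathcal T(\pi)\subset C(I,E)\times C(I,\R^d)$ be the solution set of Problem~\ref{p2}. Put
\[
\Delta(\pi,\pi'):=\|x_0-x_0'\|_E+|u_0-u_0'|+\|k-k'\|_\infty^{1/2}+\|w-w'\|_{L^1}.
\]

\begin{theorem}\label{tCoupled}
Assume $H(A)$, $H(F,G)$, and statement {\rm(a)} of Theorem~\ref{tEquiv}. On each bounded set of data, the sets $\mathcal T(\pi)$ are nonempty and uniformly bounded, and
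\[
\mathcal H(\mathcal T(\pi),\mathcal T(\pi'))\le c\,\Delta(\pi,\pi').
\]
\end{theorem}

\begin{proof}
Let $(x^0,u^0)\in\mathcal T(\pi)$, with selections $f^0,g^0$ of $F,G$. Given $(f^n,g^n)$, let $(x^{n+1},u^{n+1})$ solve Problem~\ref{p2} with data $\pi'$ and with $F,G$ replaced by $f^n,g^n$. Let $f^{n+1}(t)$ and $g^{n+1}(t)$ be the metric projections of $f^n(t)$ and $g^n(t)$ onto the values of $F$ and $G$ at $(t,x^{n+1}(t),u^{n+1}(t))$. These functions are measurable.

All $u^n$ are bounded by \eqref{eBound}. For a suitable $c_1$, the growth condition gives $\|x^0(t)\|_E\le c_1e^{c_1t}$ and
\[
\|x^{n+1}(t)\|_E\le c_1+c_1\int_0^t\|x^n\|_E\,ds.
\]
So $\|x^n(t)\|_E\le c_1e^{c_1t}$ for all $n$, and the $g^n$ are bounded in $L^\infty$. Hence \eqref{eEst} applies with one constant. For $e_n:=\|x^{n+1}-x^n\|_E+|u^{n+1}-u^n|$ we obtain
\[
e_0\le c\Delta,\qquad\|f^{n+1}-f^n\|_E+|g^{n+1}-g^n|\le2l\,e_n,\qquad e_{n+1}(t)\le c\int_0^tl\,e_n\,ds.
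\]
Thus $e_n\le c\Delta\,(c\|l\|_{L^1})^n/n!$. The trajectories converge uniformly, and the selections converge a.e.\ and in $L^1$. By \eqref{eEst} and the closedness of the values, the limit belongs to $\mathcal T(\pi')$. It lies within $c\Delta$ of $(x^0,u^0)$. Exchanging $\pi$ and $\pi'$ proves the estimate.

For existence, start the same iteration from $(x^0,u^0)=(0,0)$ and arbitrary measurable selections. Then $e_0$ is still bounded, so the iteration converges.
\end{proof}

Let $\mathcal J$ be a cost that is Lipschitz on bounded subsets of $C(I,E)\times C(I,\R^d)$. Fix $x_0$ and a nonempty bounded set $\mathcal W_{ad}\subset L^2(I,Y)$. For $\eta=(k,u_0)\in\Xi$, let $m_\eta(w)$ be the infimum of $\mathcal J$ on $\mathcal T(x_0,u_0,k,w)$. The Hurwicz value of a nonempty bounded uncertainty set $\mathcal P\subset\Xi$ is
\[
V_\alpha(\mathcal P):=\inf_{w\in\mathcal W_{ad}}\Bigl\{\alpha\inf_{\eta\in\mathcal P}m_\eta(w)+(1-\alpha)\sup_{\eta\in\mathcal P}m_\eta(w)+\tfrac12\|w\|_{L^2}^2\Bigr\}.
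\]
The cases $\alpha=0$ and $\alpha=1$ are the min--max and joint design problems of \cite{DMZ}.

\begin{corollary}\label{cValue}
Under the hypotheses of Theorem~\ref{tCoupled}, for every bounded $D\subset\Xi$ there is $c$ such that
\[
|V_\alpha(\mathcal P)-V_\alpha(\mathcal P')|\le c\,\mathcal H(\mathcal P,\mathcal P')^{1/2}
\]
for all $\alpha\in[0,1]$ and all nonempty $\mathcal P,\mathcal P'\subset D$.
\end{corollary}

\begin{proof}
By Theorem~\ref{tCoupled}, the map $\eta\mapsto m_\eta(w)$ is $\frac12$-H\"older on $D$, uniformly in $w\in\mathcal W_{ad}$. This bound passes to the infima and suprema.
\end{proof}

\section{Examples and Illustrations}\label{s6}

\begin{example}[Ball with Cyclic Feedback]\label{ex1}
The benchmark \cite[Example~6.2]{DMZ} has the moving set $C(u)+a(t)$, where $C(u)=\B+0.3Pu\subset\R^3$ and $P$ is a cyclic permutation matrix. Since $P$ is not symmetric, $C$ has no potential by Theorem~\ref{tLiou}. By Theorem~\ref{tRigid}, properties (U), (PK), and (V) all fail for every $\eps$ and $L$. The offending sets are balls of radius $1+\eps$ with finitely many shallow, slowly moving flat cuts. By Remark~\ref{rDMZ}, they satisfy $H(\widetilde B)$(i)--(iii) of \cite{DMZ}. The same is true if $0.3$ is replaced by any smaller positive number.

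Contrary to the verification given in \cite{DMZ}, the hypomonotonicity hypothesis $H(\widetilde B)$(iv) already fails for the unperturbed benchmark. It requires
\[
\ip{v_1-v_2}{u_1-u_2}\ge-\varrho(t)|u_1-u_2|^2
\]
for normal vectors $v_i$ at feasible points $u_i$. Put $M:=\Id-0.3P$. Given $p\in\Sp$, choose $u_1$ with $Mu_1-a(t)=p$, take $v_1=sp$ and $v_2=0$, and let $s\to\infty$. It follows that $p$ is normal at $u_1$ to the feasible ellipsoid $\{u\mid|Mu-a(t)|\le1\}$. The normal there is $M^\top p$. So every $p$ would be an eigenvector of $M^\top$, which is false. None of this conflicts with the computations in \cite{DMZ}, in which the perturbed sets remain balls.
\end{example}

\begin{example}[Isotropic Hardening or Softening]
Let $C(u)=\rho(u)K$, where $K$ is a convex body. Let $\rho$ be nonconstant, bounded between positive constants, and Lipschitz with a constant small enough for $H(C)$. The sets are not translates of one another. Hence (U), (PK), and (V) fail, however smooth $K$ and $\rho$ are.
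\end{example}

\begin{example}[A Stable Family that Changes Shape]
Let $C(u)=\B+\operatorname{conv}\{0,\lambda u\}$ with $0<\lambda<1$. Then
\[
h_p(u)=\ip pu-\lambda\max\{\ip pu,0\}-1\qquad(p\in\Sp)
\]
is a strictly increasing function of $\ip pu$. So $\psi=\frac12|u|^2$ is a potential, and \eqref{eEst} holds, although $\sigma$ is not differentiable in $u$. This shows that Theorem~\ref{tLiou} needs the bound on the diameters.
\end{example}

\section{Conclusion and Outlook}\label{s7}

For state-dependent sweeping processes in dimension at least three, we have shown the following.
\begin{enumerate}[{\rm(i)}]
\item \textbf{Rigidity.} Stability under small errors in the moving set forces a potential. For sets of bounded diameter, it forces a rigid translation by a gradient field.
\item \textbf{Exact regularity.} Uniform Lipschitz stability holds precisely when the potential has a locally Lipschitz Hessian. For $C^{1,1}_{\rm loc}$ state dependence, uniqueness for all perturbed processes already implies this.
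\item \textbf{Robust values.} In the stable class, the solution sets of the coupled system and its robust optimal values obey H\"older estimates.
\end{enumerate}
Three questions are not settled here.
\begin{enumerate}[{\rm(i)}]
\item \textbf{Rough potentials.} For merely Lipschitz state dependence, (U) requires a $C^{1,1}$ potential and follows from a $C^{2,1}_{\rm loc}$ one. We do not characterize (U) between these two classes.
\item \textbf{Frozen shape errors.} Our facets move in time, although arbitrarily slowly. We do not know whether stability under time-independent shape errors and arbitrary loads already forces a potential.
\item \textbf{Other settings.} Proposition~\ref{pIMN} and Lemma~\ref{lInt} both use $d\ge3$. We make no claim about the plane, or about maximal monotone operators other than normal cones.
\end{enumerate}

\end{document}
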